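\documentclass[10pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\oB}{\overline{B}}
\newcommand{\sm}{\smallsetminus}

\title{\textsf{Strongly connected $c$-path bounded extensions for continuous costs\\
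of finite range: a threshold between dimensions two and three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rockafellar's construction of a potential works for a cost $c$ with infinite
values when the given $c$-cyclically monotone set is strongly connected. For a
class of costs on $\RR\times\RR$, Bartz, Bauschke and Gao proved that every
weakly connected $c$-path bounded set has a strongly connected $c$-path bounded
extension, and they asked about higher dimensions. We answer this question for
all continuous costs $c\colon\RR^d\times\RR^d\to\left]-\infty,+\infty\right]$
that are finite exactly when the Euclidean distance is less than a given number.
This class contains the Hellinger--Kantorovich cost. For every such cost, the
extension theorem holds if $d\le 2$ and fails if $d\ge3$. The counterexample is
bounded and has two strongly connected components, one of which is a point. The
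planar theorem needs neither monotonicity nor smoothness of the cost; it rests
on an exchange property of complements of unions of unit discs.
\end{abstract}

\section{Introduction}

Optimality of a transport plan is usually certified by a potential. For a
finite-valued cost, the construction that goes back to Rockafellar \cite{Rock}
produces a potential for every $c$-cyclically monotone set by summing cost
differences along paths from a base point. When the cost takes the value
$+\infty$, some steps are forbidden. The construction then still works for sets
in which every point can be reached from every other point \cite{BGMS,ASW}.

For general sets, Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW} introduced
the necessary condition of $c$-path boundedness. Bartz, Bauschke and Gao
\cite{BBG} linked the two approaches on the real line: under suitable
assumptions, one can add points to a $c$-path bounded set until the classical
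construction applies. Their proof uses the order of $\RR$, and the case of
$\RR^d\times\RR^d$ with $d\ge2$ is left open in \cite[Section~6]{BBG}. In this
paper we determine the dimensions to which their extension theorem carries over,
for continuous costs of finite range.

Throughout, $|\cdot|$ is the Euclidean norm on $\RR^d$, and we assume that
\begin{equation}\label{e:standing}
\boxed{\ c\colon\RR^d\times\RR^d\to\left]-\infty,+\infty\right]
\text{ is continuous and } D:=\dom c=\{(x,y)\mid |x-y|<1\}.\ }
\end{equation}
The range $1$ is a normalization. Continuity includes the requirement that $c$
tend to $+\infty$ at the boundary of $D$. We do not assume that $c$ is symmetric
or translation invariant.

\begin{definition}[paths and connectedness]
Let $G\subseteq D$ be nonempty. There is an \emph{edge} from $(x,y)\in G$ to
$(x',y')\in G$ if $c(x',y)<+\infty$, that is, if $|x'-y|<1$. A \emph{path} in
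$G$ is a finite sequence in $G$ with an edge from each term to the next. The set
$G$ is \emph{strongly connected} if it contains a path from each of its points
to each other point. It is \emph{weakly connected} if it is connected as a graph
when the directions of the edges are ignored.
\end{definition}

\begin{definition}[$c$-path boundedness and extensions]
The \emph{variation} of a path $((x_i,y_i))_{i=1}^{N+1}$ is
$\sum_{i=1}^N\big(c(x_i,y_i)-c(x_{i+1},y_i)\big)$. A set $G\subseteq D$ is
\emph{$c$-cyclically monotone} if every closed path in $G$ has nonpositive
variation. It is \emph{$c$-path bounded} if, for each choice of starting point
and endpoint, the variations of paths in $G$ are bounded above. An
\emph{extension} of $G$ is a set $\widetilde G$ with
$G\subseteq\widetilde G\subseteq D$.
\end{definition}

\begin{definition}[$c$-potentials]
For $\psi,\varphi\colon\RR^d\to[-\infty,+\infty]$, put
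\[
\psi^c(y):=\inf_{|x-y|<1}\big(c(x,y)-\psi(x)\big),\qquad
\varphi^{\bar c}(x):=\inf_{|x-y|<1}\big(c(x,y)-\varphi(y)\big).
\]
Functions of the form $\varphi^{\bar c}$ are \emph{$c$-class functions}. Such a
function $\psi$ is a \emph{$c$-potential} of $G$ if
\[
G\subseteq\gra\partial_c\psi:=\{(x,y)\in D\mid \psi(x)\in\RR,\
\psi(x)+\psi^c(y)=c(x,y)\}.
\]
\end{definition}

The next two facts are stated under \eqref{e:standing}, although they hold more
generally.

\begin{fact}\label{f:strong}
A strongly connected $c$-cyclically monotone set is $c$-path bounded.
\end{fact}
\begin{proof}
See \cite[Section~4]{ASW}.
\end{proof}

\begin{fact}\label{f:potential}
A nonempty subset of $D$ is $c$-path bounded if and only if it has a
$c$-potential.
\end{fact}
\begin{proof}
See \cite[Theorem~4.11]{BBG}.
\end{proof}

The one-dimensional extension theorem has its own hypotheses, in place of
\eqref{e:standing}.

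\begin{fact}[Bartz--Bauschke--Gao]\label{f:BBG}
Let the domain $D$ of $c\colon\RR\times\RR\to\left]-\infty,+\infty\right]$ be a
nonempty open convex proper subset of $\RR\times\RR$. Suppose that $c$ is
locally bounded above on $D$, tends to $+\infty$ at the boundary of $D$, and
satisfies
\[
c(x,y)+c(x',y')>c(x',y)+c(x,y')
\quad\text{whenever } (x,y),(x',y')\in D,\ x<x',\ y<y'.
\]
Then every weakly connected $c$-path bounded set has a strongly connected
$c$-path bounded extension.
\end{fact}
\begin{proof}
See \cite[Theorem~5.21]{BBG}, where weak connectedness is expressed by
partitions in hypothesis (vi).
\end{proof}

Weak connectedness cannot be omitted in any dimension
(Remark~\ref{r:weak}). The question is therefore the following.

\begin{enumerate}
\item[\textbf{Q.}] For which $d$ does every weakly connected $c$-path bounded
set have a strongly connected $c$-path bounded extension?
\end{enumerate}

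\medskip
We know of no earlier answer for $d\ge2$. Our main results show that, under
\eqref{e:standing}, the answer does not depend on the cost.

\medskip
\begin{enumerate}
\item[\textbf{R1:}] \emph{If $d\le2$ and $c$ satisfies \eqref{e:standing}, then
every weakly connected $c$-path bounded set has a strongly connected $c$-path
bounded extension} (Corollary~\ref{c:plane}).
\medskip
\item[\textbf{R2:}] \emph{If $d\ge3$, then for every $c$ satisfying
\eqref{e:standing} there is a bounded, weakly connected, $c$-path bounded set,
with exactly two strongly connected components, that has no strongly connected
$c$-cyclically monotone extension} (Theorem~\ref{t:space}).
\end{enumerate}
\medskip

A $c$-path bounded set is $c$-cyclically monotone, since a closed path can be
repeated. Thus \textbf{R2} shows that \textbf{R1} is sharp. The sets in
\textbf{R2} do have potentials, by Fact~\ref{f:potential}. What fails is the
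possibility of reducing them to the strongly connected case by adding points.
For $d=1$, \textbf{R1} and Fact~\ref{f:BBG} are not comparable: the former needs
no monotonicity, and the latter allows other domains and discontinuous costs.

Section~\ref{s:aux} contains auxiliary results. We prove \textbf{R1} in
Section~\ref{s:plane} and \textbf{R2} in Section~\ref{s:space}; these two
sections are independent of each other. Section~\ref{s:future} lists open
questions.

\section{Auxiliary results}\label{s:aux}

We write $B(x,r)$ and $\oB(x,r)$ for open and closed balls, and omit $r$ when
$r=1$. For $K\subseteq\RR^d$, put $B(K):=\bigcup_{x\in K}B(x)$. The coordinate
projections of $\RR^d\times\RR^d$ are $\pi_X$ and $\pi_Y$.

\subsection{Potentials in multiplicative form}

Set $k:=\exp(-c)$. This is a finite continuous function, positive on $D$ and
zero elsewhere. Given a $c$-class function $\psi$, put $u:=\exp(-\psi)$ and
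$v:=\exp(-\psi^c)$. Since $\psi^{c\bar c}=\psi$ (see \cite[Section~2.2]{ASW}),
\begin{equation}\label{e:conj}
u(x)=\sup_{y\in B(x)}\frac{k(x,y)}{v(y)},\qquad
v(y)=\sup_{x\in B(y)}\frac{k(x,y)}{u(x)},
\end{equation}
where $a/0=+\infty$ and $a/(+\infty)=0$ for $a>0$. In particular,
$u,v\colon\RR^d\to[0,+\infty]$ are lower semicontinuous, and
\begin{equation}\label{e:zero}
u(x)=0\ \Rightarrow\ v=+\infty\text{ on }B(x),\qquad
v(y)=0\ \Rightarrow\ u=+\infty\text{ on }B(y).
\end{equation}
The set $\gra\partial_c\psi$ consists of the pairs $(x,y)$ for which $u(x)$ and
$v(y)$ are positive and finite and $u(x)v(y)=k(x,y)$.

\begin{lemma}\label{l:attain}
If $u(x)>0$, then there is $y\in\oB(x)$ such that $v(y)=0$ or
$(x,y)\in\gra\partial_c\psi$. If $v(y)>0$, then there is $x\in\oB(y)$ such that
$u(x)=0$ or $(x,y)\in\gra\partial_c\psi$.
\end{lemma}
\begin{proof}
Suppose that $v$ has no zero in $\oB(x)$. Then $k(x,\cdot)/v$ is finite and
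upper semicontinuous on this compact set, so it attains its maximum $u(x)$ at
some $y$. Since $u(x)>0$, we have $k(x,y)>0$ and $v(y)<+\infty$. The second
assertion is symmetric.
\end{proof}

\begin{definition}[multipliers]
\emph{Multipliers} for $G\subseteq D$ are functions
$u\colon\pi_X(G)\to\left]0,+\infty\right[$ and
$v\colon\pi_Y(G)\to\left]0,+\infty\right[$ such that $k(x,y)\le u(x)v(y)$ on
$\pi_X(G)\times\pi_Y(G)$, with equality on $G$.
\end{definition}

\begin{remark}\label{r:mult}
A nonempty set $G\subseteq D$ is $c$-path bounded if and only if it has
multipliers. One implication follows from Fact~\ref{f:potential} and
\eqref{e:conj}. For the other, the variation of a path is at most
$\ln u(x_{N+1})-\ln u(x_1)$, by telescoping.
\end{remark}

\begin{remark}[weak connectedness is needed]\label{r:weak}
Let $|a|=2$ and $G:=(B(0)\times\{0\})\cup\{(a,a)\}$. Multipliers are given by
$u=k(\cdot,0)$ on $B(0)$, $u(a)=k(a,a)$ and $v=1$. Suppose that an extension has
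multipliers $\tilde u,\tilde v$. Then $\tilde u$ is proportional to $k(\cdot,0)$
on $B(0)$, so it tends to $0$ at the unit sphere. Hence the extension has no
point $(x,y)$ with $0<|y|<2$. Consequently, none of its paths leaves
$B(0)\times\{0\}$.
\end{remark}

\subsection{Limiting directions}

\begin{remark}\label{r:dir}
Suppose that $y_j\to y$, $y_j\ne y$, $(y_j-y)/|y_j-y|\to\zeta$ and $p_j\to p$.
From
\[
|y_j-p_j|^2-|y-p_j|^2=|y_j-y|^2-2\scal{y_j-y}{p_j-y}
\]
we see that if $|y_j-p_j|\ge|y-p_j|$ for all $j$, then $\scal{\zeta}{p-y}\le0$.
The same holds with both inequalities reversed.
\end{remark}

\begin{lemma}\label{l:arc}
Let $K\subseteq\RR^2$ be closed, let $\dist(a,K)\ge1$, and let $n$ be a unit
vector with $a+n\notin K$. Suppose that, for every unit vector $\zeta$ with
$\scal{\zeta}{n}>0$, we have $\dist(a+t\zeta,K)\le1$ for all small $t>0$. Then
the component of $n$ in $\{w\mid |w|=1,\ a+w\notin K\}$ is an open arc of length
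at most $\pi$.
\end{lemma}
\begin{proof}
Otherwise this component contains a closed half circle
$\{w\mid |w|=1,\ \scal{w}{\zeta}\ge0\}$, where $|\zeta|=1$ and
$\scal{\zeta}{n}>0$. For small $t>0$, choose $a+w_t\in K$ with
$|w_t-t\zeta|\le1\le|w_t|$. Then $\scal{w_t}{\zeta}\ge t/2$. A cluster point $w$
of $w_t$ as $t\downarrow0$ lies in the half circle and satisfies $a+w\in K$, a
contradiction.
\end{proof}

\section{Strongly connected extensions in dimensions one and two}\label{s:plane}

\subsection{Dual pairs of sets}

For $K\subseteq\RR^d$, put $K^*:=\RR^d\sm B(K)$. This operation reverses
inclusions and satisfies $K\subseteq K^{**}$, so $K^{***}=K^*$. It appears in
\cite[Example~3]{Zoo}.

\begin{definition}[dual pair]
A pair $(P,Q)$ of subsets of $\RR^d$ is a \emph{dual pair} if $P=Q^*$ and
$Q=P^*$. In this case $P$ and $Q$ are closed and $\dist(P,Q)\ge1$.
\end{definition}

We first describe the truncated Voronoi cells of a planar dual pair. Step~1
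below uses the classical configuration of Johnson's three circles \cite{Johnson}.
For the related study of $K^{**}$ when $K$ has three points, see Longinetti,
Manselli and Venturi \cite{LMV}.

\begin{lemma}\label{l:voronoi}
Let $(P,Q)$ be a dual pair in $\RR^2$ and let $q\in Q$. Then every extreme point
$z$ of the compact convex set
\[
V(q):=\{z\mid |z-q|=\dist(z,Q)\le1\}
\]
satisfies $z=q$ or $|z-q|=1$.
\end{lemma}
\begin{proof}
After a translation, we have to show that if $0\in V(q)$ and
$R:=|q|\in\left]0,1\right[$, then $0$ is not an extreme point. The disc
$\Delta:=B(0,R)$ misses $Q$, so $\Delta\subseteq B(P)$. Let
$F:=Q\cap\partial\Delta$, and put $n_a:=-a/R$ for $a\in F$.

Suppose that $a+n_a\in P$ for some $a\in F$. Since $B(a+n_a)$ contains
$\overline\Delta\sm\{a\}$, we get $a=q$. Then $0$ lies strictly between the
points $q$ and $q+n_q$ of $V(q)$, and we are done.

We may thus assume that $a+n_a\notin P$ for all $a\in F$. By Lemma~\ref{l:arc},
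the component $I_a$ of $n_a$ in $\{w\mid|w|=1,\ a+w\notin P\}$ is an open arc of
length at most $\pi$.

\medskip
\textbf{Step 1: $F$ has at most two points.}
Suppose that $a,b,b'\in F$ are distinct. Let
$\beta,\beta'\in\left]-\pi/2,\pi/2\right[$ be the signed angles from $n_a$ to
$b-a$ and to $b'-a$. Then $|b-a|=2R\cos\beta$. If the signed angle from $n_a$ to
a unit vector $w$ lies between $0$ and $2\beta$, endpoints included, then
\[
2\scal{w}{b-a}\ge2|b-a|\cos\beta=|b-a|^2/R>|b-a|^2 .
\]
Hence $|a+w-b|<1$ and $a+w\notin P$. The same holds for $b'$. Thus $I_a$
contains a closed arc of length at least $2|\beta-\beta'|$, and so
$|\beta-\beta'|<\pi/2$. Applying this at each vertex shows that the triangle
$abb'$ is acute. Its orthocenter $h=a+b+b'$ therefore belongs to $\Delta$.

The mirror images of $\overline\Delta$ in the three sides cover
$\overline\Delta$. Indeed, each of them contains the minor circular segment cut
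off by the corresponding side. An interior point of the triangle sees the sides
under angles with sum $2\pi$. It therefore sees some side under an angle that is
at least $\pi$ minus the opposite angle of the triangle, and by the inscribed
angle theorem it lies in the corresponding mirror image.

These mirror images have centers $b+b'$, $a+b'$ and $a+b$. Applying
$z\mapsto h-z$ gives
\[
\oB(h,R)\subseteq\oB(a,R)\cup\oB(b,R)\cup\oB(b',R).
\]
Adding $B(0,1-R)$ to both sides yields $B(h)\subseteq B(Q)$. Hence $B(h)$ misses
$P$, which means that $h\in Q$. This contradicts $h\in\Delta$.

\medskip
\textbf{Step 2: $\dist(z,Q)=\dist(z,F)$ for all $z$ near $0$.}
Otherwise there are $z_j\to0$ and $b_j\in Q$ with $|z_j-b_j|<\dist(z_j,F)$.
Passing to a subsequence, we have $b_j\to a\in F$ and
$(b_j-a)/|b_j-a|\to\zeta$. By Remark~\ref{r:dir}, the inequalities
$|b_j-z_j|<|a-z_j|$ and $|b_j|\ge|a|$ give $\scal{\zeta}{n_a}=0$. The endpoints
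$w_1,w_2$ of $I_a$ satisfy $a+w_i\in P$, so the same remark gives
$\scal{\zeta}{w_i}\le0$ for $i=1,2$. This is impossible, because $w_1$ and $w_2$
lie strictly on opposite sides of the line $\RR n_a$.

\medskip
If $F=\{q\}$, Step~2 shows that $0$ is an interior point of $V(q)$. If
$F=\{q,b\}$, it shows that $V(q)$ contains a segment of the bisector of $q$ and
$b$ with midpoint $0$. In neither case is $0$ extreme.
\end{proof}

\begin{proposition}[exchange property]\label{p:exchange}
Let $d\le2$ and let $(P,Q)$ be a dual pair in $\RR^d$. Suppose that $x\notin P$,
$y\notin Q$ and $|x-y|<1$. Then there are $p\in P$ and $q\in Q$ such that
\[
|p-q|=1,\qquad |p-y|<1,\qquad |x-q|<1 .
\]
\end{proposition}
\begin{proof}
The case $d=1$ follows by applying the planar case to
$(P\times\RR,Q\times\RR)$. So let $d=2$. Choose $p_0\in P$ and $\eta>0$ with
$|p_0-y|^2+\eta<1$. For $t\in[0,1]$, put $z_t:=(1-t)x+tp_0$ and
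\[
g_t(b):=(1-t)|x-b|^2+t\big(|p_0-b|^2+\eta\big)
=|z_t-b|^2+t(1-t)|x-p_0|^2+t\eta .
\]
The number $\min_Qg_t$ depends continuously on $t$. It is less than $1$ for
$t=0$ and greater than $1$ for $t=1$. Fix $t\in\left]0,1\right[$ and $q\in Q$
with $g_t(q)=\min_Qg_t=1$. Then $z_t\in V(q)$. Since $|p_0-q|^2+\eta>1$, we also
have $|x-q|<1$.

As $g_t(y)<1=g_t(q)$, the affine function $z\mapsto|z-q|^2-|z-y|^2$ is positive
at $z_t$. It is therefore positive at some extreme point $p$ of $V(q)$, and
$p\neq q$. By Lemma~\ref{l:voronoi}, $|p-q|=\dist(p,Q)=1$. Hence $p\in P$ and
$|p-y|<1$.
\end{proof}

The next result says that the two ends of such a unit segment cannot both be
locally redundant.

\begin{proposition}\label{p:rung}
Let $d\le2$ and let $(P,Q)$ be a dual pair in $\RR^d$. Let $p\in P$ and $q\in Q$
satisfy $|p-q|=1$, and let $\delta>0$. Put $P':=P\sm B(p,\delta)$ and
$Q':=Q\sm B(q,\delta)$. Then the following cannot both hold:
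\begin{enumerate}
\item $\dist(x,Q')\le1$ for all $x\in B(p,\delta)\cap B(q)$;
\item $\dist(y,P')\le1$ for all $y\in B(q,\delta)\cap B(p)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $d=1$, then (i) fails at $x=p+t(q-p)$ for small $t>0$. Let $d=2$, identify
$\RR^2$ with $\mathbb C$ so that $p=0$ and $q=1$, and assume (i) and (ii). Apply
Lemma~\ref{l:arc} to $Q'$ at $p$ and to $P'$ at $q$. The endpoints of the two
resulting arcs give points
\[
e^{i\beta},\ e^{-i\beta'}\in Q',\qquad 1-e^{-i\alpha},\ 1-e^{i\alpha'}\in P',
\]
where the four angles are positive, $\beta+\beta'\le\pi$ and
$\alpha+\alpha'\le\pi$. Moreover, $e^{i\theta}\notin Q'$ for
$-\beta'<\theta<\beta$. Since
\[
0\le|1-e^{-i\alpha}-e^{i\beta}|^2-1
=-8\sin\tfrac{\alpha}{2}\,\sin\tfrac{\beta}{2}\,\cos\tfrac{\alpha+\beta}{2},
\]
we have $\alpha+\beta\ge\pi$. Likewise, $\alpha'+\beta'\ge\pi$. All four
inequalities between the angles are thus equalities. With $w:=e^{i\beta}$, this
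gives $e^{-i\beta'}=-w$ and $1\pm w\in P$.

Put $\zeta:=-iw$, so that $\operatorname{Re}\zeta=\sin\beta>0$. For small $t>0$,
(i) provides $y_t\in Q'$ with $|y_t-t\zeta|\le1\le|y_t|$. Write
$y_t=a_t\zeta+b_tw$ with $a_t,b_t\in\RR$. Then
\[
a_t\ge t/2>0\qquad\text{and}\qquad 1-a_t^2\le b_t^2\le1 .
\]
Every cluster point of $y_t$ as $t\downarrow0$ is a unit vector in $Q'$ whose
inner product with $\zeta$ is nonnegative, so it equals $w$ or $-w$. Along a
subsequence, therefore, $a_t\to0$ and $b_t\to\sigma\in\{-1,1\}$. Eventually
$|b_t-\sigma|\le1-b_t^2\le a_t^2$, and so
\[
|y_t-(1+\sigma w)|\le|1-a_t\zeta|+a_t^2=1-a_t\sin\beta+O(a_t^2)<1 .
\]
This contradicts $\dist(P,Q)\ge1$.
\end{proof}

\subsection{The extension theorem}

\begin{theorem}\label{t:plane}
Let $d\le2$, let $c$ satisfy \eqref{e:standing}, and let $\psi$ be a $c$-class
function. Then every edge of $\Gamma:=\gra\partial_c\psi$ lies on a closed path
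in $\Gamma$.
\end{theorem}
\begin{proof}
Let $u,v$ be as in \eqref{e:conj}. Suppose that $\Gamma$ has an edge from
$(x_1,y_1)$ to $(x_2,y_2)$ but no path back. Let $A$ be the set of points of
$\Gamma$ that can be reached from $(x_2,y_2)$. Then $(x_2,y_2)\in A$ and
$(x_1,y_1)\notin A$. Put
\[
P_0:=\pi_X(\Gamma\sm A)\cup\{u=0\},\qquad Q_0:=\pi_Y(A)\cup\{v=0\}.
\]
No edge leaves $A$, the function $u$ is finite on $P_0$, and $v$ is finite on
$Q_0$. Together with \eqref{e:zero}, this gives $\dist(P_0,Q_0)\ge1$. Hence
$P:=P_0^{**}$ and $Q:=P_0^*$ form a dual pair with $P_0\subseteq P$ and
$Q_0\subseteq Q$.

Since $y_2\in Q$ and $x_1\in P$, we have $x_2\notin P$ and $y_1\notin Q$. Also
$|x_2-y_1|<1$. Proposition~\ref{p:exchange} yields $p\in P\cap B(y_1)$ and
$q\in Q\cap B(x_2)$ with $|p-q|=1$. By \eqref{e:zero}, $u(p)>0$ and $v(q)>0$,
whereas $k(p,q)=0$. By lower semicontinuity, there is $\delta>0$ such that
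\begin{equation}\label{e:gap}
u>0\text{ on }B(p,\delta),\qquad v>0\text{ on }B(q,\delta),\qquad
\Gamma\cap\big(B(p,\delta)\times B(q,\delta)\big)=\varnothing .
\end{equation}

Let $x\in B(p,\delta)\cap B(q)$; note that $x\notin P$. Lemma~\ref{l:attain}
gives $y\in\oB(x)$ with $v(y)=0$ or $(x,y)\in\Gamma$. In the second case
$(x,y)\in A$, because $x\notin P$. In both cases $y\in Q$, and
$y\notin B(q,\delta)$ by \eqref{e:gap}. Thus condition (i) of
Proposition~\ref{p:rung} holds.

Similarly, let $y\in B(q,\delta)\cap B(p)$, so that $y\notin Q$. There is
$x\in\oB(y)$ with $u(x)=0$ or $(x,y)\in\Gamma\sm A$, and then
$x\in P\sm B(p,\delta)$. Thus condition (ii) holds as well, a contradiction.
\end{proof}

\begin{corollary}\label{c:plane}
Let $d\le2$, let $c$ satisfy \eqref{e:standing}, and let $G\subseteq D$ be
nonempty and weakly connected. Then the following are equivalent:
\begin{enumerate}
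\item $G$ is $c$-path bounded;
\item $G$ has a strongly connected $c$-path bounded extension;
\item $G$ has a strongly connected $c$-cyclically monotone extension.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (i), and let $\psi$ be a $c$-potential of $G$ (Fact~\ref{f:potential}).
Let $\widetilde G$ be the weakly connected component of $\gra\partial_c\psi$
that contains $G$. It is $c$-path bounded by Fact~\ref{f:potential} and strongly
connected by Theorem~\ref{t:plane}. This proves (ii). Clearly (ii) implies
(iii), and (iii) implies (i) by Fact~\ref{f:strong}.
\end{proof}

\section{A set with no strongly connected extension in dimensions three and higher}
\label{s:space}

In this section we assume that
\[
\boxed{\ d\ge3.\ }
\]
The example has the form $G=G_1\cup\{(0,0)\}$, and the idea is as follows. The
multipliers of $G_1$ are unique up to scaling. They force $v$ to tend to zero at
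a set $Z$, and $u$ to tend to zero at a set $L$. No $c$-path bounded extension
can then use a point $x\in B(Z)$ or a point $y\in B(L)$. Inside $B(0)$, this
leaves only $x=0$, and only $y=0$ or a term of a sequence $(y_n)$. Finally, each
pair $(0,y_n)$ is excluded because $\sup_nk(0,y_n)/v(y_n)$ is not attained.

\subsection{A configuration of unit balls}

Nothing in this subsection depends on the cost. Write points of $\RR^d$ as
$(s,w,t)\in\RR\times\RR^{d-2}\times\RR$. The symbol $\omega$ ranges over the
unit vectors of $\RR^{d-2}$, and $\phi:=(1+\sqrt5)/2$. Put $q_0:=(0,0,1)$ and
\[
Z:=\Big\{\pm q_0,\ \tfrac1{\sqrt5}(\pm2,0,1),\
\tfrac1{\sqrt5}(0,2\omega,-1)\Big\}.
\]
This is a compact set of unit vectors. Its polar set is
\[
\Pi:=\{a\mid\scal{a}{q}\le1\text{ for all }q\in Z\}
=\big\{(s,w,t)\ \big|\ |t|\le1,\ 2|s|\le\sqrt5-t,\ 2|w|\le\sqrt5+t\big\}.
\]
The bounds on $|s|$ and $|w|$ are affine in $t$, so $\Pi$ is the convex hull of
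\[
V_0:=\big\{(\pm\phi^{-1},\phi\,\omega,1),\ (\pm\phi,\phi^{-1}\omega,-1)\big\}.
\]
All points of $V_0$ have norm $2$. Hence $\oB(0)\subseteq\Pi\subseteq\oB(0,2)$.
For $d=3$, the set $\Pi$ is a polytope with six facets and eight vertices.

The inversion $\iota(a):=2a/|a|^2$ is an involution of $\RR^d\sm\{0\}$, and
\begin{equation}\label{e:inv}
|\iota(a)-q|^2-1=\frac{4\,(1-\scal{a}{q})}{|a|^2}\qquad\text{if }|q|=1 .
\end{equation}
It follows that $\RR^d\sm B(Z)=\{0\}\cup\iota(\Pi\sm\{0\})$. In particular,
\begin{equation}\label{e:Zcover}
B(0)\sm\{0\}\subseteq B(Z).
\end{equation}
The open set $W:=\{x\mid\dist(x,Z)>1\}$ misses $B(0)$ and contains all $x$ with
$|x|>2$. By \eqref{e:inv}, it also contains $\lambda\,\iota(a)$ whenever
$a\in\Pi\sm\{0\}$ and $\lambda>1$.

For small $\varepsilon\ge0$, let $V_\varepsilon\subseteq\Pi$ be obtained from
$V_0$ by replacing each point $(-\phi^{-1},\phi\,\omega,1)$ with
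\[
\big(-\phi^{-1}-\tfrac\varepsilon2,\ (\phi-\tfrac\varepsilon2)\,\omega,\
1-\varepsilon\big).
\]
For $d=3$, this moves two vertices along edges of $\Pi$. They leave the facet
$t=1$ and stay on their other two facets. Next, put $\rho:=1/\sqrt5$,
$m:=(1-\rho)q_0$, and
\[
p_\omega:=\iota(0,\phi\,\omega,1)=m+(0,2\rho\,\omega,0),\qquad
L_1:=\iota(V_\varepsilon)\cup\{p_\omega\mid|\omega|=1\}.
\]
In the plane $E:=\{w=0\}$, consider the concentric circles
\[
\gamma(\theta):=m+\rho\,\nu(\theta),\qquad
\chi(\theta):=m+(1+\rho)\,\nu(\theta),\qquad\text{where }
\nu(\theta):=(-\sin\theta,0,\cos\theta).
\]
Then $\gamma(0)=q_0$, and all other points of the circle $\gamma$ lie in $B(0)$.
We have $|\gamma(\theta)-p_\omega|=1$ for all $\theta$ and $\omega$. Moreover,
$\chi(0)=2q_0$, and $\gamma(\theta)$ is the unique point of the circle $\gamma$
within distance $1$ of $\chi(\theta)$. The closed disc bounded by $\chi$ lies in
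$\oB(0,2)$.

Finally, fix a unit vector $\xi$ orthogonal to $E$, and define the compact sets
\begin{align*}
E_0&:=\{x\in E\mid |x|\le2,\ |x-2q_0|\le\tfrac1{100}\},\\
M&:=\{y\mid|y|=3\}\ \cup\ \{p+p/|p|\mid p\in L_1\}\ \cup\ (E_0+\xi).
\end{align*}

\begin{lemma}\label{l:config}
There are $\varepsilon>0$ and a strictly decreasing sequence
$(\theta_n)_{n\ge1}$ in $\left]0,1\right[$ with limit $0$ such that, with
\[
y_n:=\gamma(\theta_n),\qquad T:=\{y_n\mid n\ge1\},\qquad
L_2:=E_0\sm B(T),\qquad L:=L_1\cup L_2,
\]
the following hold:
\begin{enumerate}
\item $B(0)\sm(\{0\}\cup T)\subseteq B(L)$;
\item $1\le|p|\le1.1$ for all $p\in L_1$, and $\dist(M,L_1\cup E_0)\ge1$;
\item $T\subseteq B(0)\sm\{0\}$, $\dist(T,L_1)\ge1$, and
$|\chi(\theta_n)-2q_0|<\frac1{100}$ for all $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Step 1: covering near $q_0$.}
Fix $\delta>0$ so small that every $y\in B(q_0,\delta)$ can be written as
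\[
y=m+(\rho+\tau)\nu(\theta)+(0,w,0),\qquad\text{where }|\tau|<\rho,\ |w|<\rho,\
|\chi(\theta)-2q_0|<\tfrac1{100}.
\]
We claim that $B(q_0,\delta)\sm(T\cup\{q_0\})\subseteq B(L)$, whatever the later
choices of $\varepsilon$ and $(\theta_n)$. Let $y$ belong to the left side, and
assume that $y\notin B(L_1)$. Choose $\omega$ with $w=|w|\omega$. Then
\[
1\le|y-p_\omega|^2=(\rho+\tau)^2+(2\rho-|w|)^2,
\]
that is, $|w|(4\rho-|w|)\le\tau(2\rho+\tau)$. This implies $|w|\le\tau$.

If $\tau>0$, then $|y-\chi(\theta)|^2=(1-\tau)^2+|w|^2<1$, and
$\chi(\theta)\in L_2$. If $\tau=0$, then $y=\gamma(\theta)$. Since $y$ is
outside the compact set $T\cup\{q_0\}$, we have $\dist(\chi(\theta),T)>1$. Hence
$\chi(\theta)-\eta\,\nu(\theta)\in L_2\cap B(y)$ for small $\eta>0$. This proves
the claim.

\medskip
\textbf{Step 2: covering away from $q_0$.}
We show that, for all small $\varepsilon$,
\[
B(0)\sm\big(\{0\}\cup B(q_0,\delta)\big)\subseteq B(\iota(V_\varepsilon)).
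\]
By rotational symmetry in $w$, we may assume that $d=3$. If the assertion fails,
there are $\varepsilon_j\to0$ and points $z_j$ of the left side with
$z_j\notin B(\iota(V_{\varepsilon_j}))$. We may assume that
$z_j\to z\in\oB(0)\sm\{q_0\}$.

For $a\in V_0$ we have $\iota(a)=a/2$, and so $|z-a/2|\ge1$. This says that
$\scal{a}{z}\le|z|^2$, which then holds for all $a\in\Pi$. If $z\ne0$, taking
$a=z/|z|$ shows that $|z|=1$ and that $z$ is a boundary point of $\Pi$. Then
$\scal{z}{q}=1$ for some $q\in Z$, so $z=q$. Thus $z=0$ or $z\in Z\sm\{q_0\}$.
In either case $z_j\ne z$, and we may assume that $(z_j-z)/|z_j-z|\to\zeta$.

\emph{Case 1: $z=0$.} Remark~\ref{r:dir} gives $\scal{\zeta}{a}\le0$ for the six
vertices $a$ that were not moved. Their convex hull contains $(\phi^{-1},0,1)$.
It also contains the facet $t=-1$, which has $-(\phi^{-1},0,1)$ in its relative
interior. Hence $0$ is an interior point of this convex hull, which contradicts
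$\zeta\neq0$.

\emph{Case 2: $z=q\in Z\sm\{q_0\}$.} Let
$\Pi_q:=\{a\in\Pi\mid\scal{a}{q}=1\}$. The vertices of this facet stay on it as
$\varepsilon$ varies. By \eqref{e:inv}, their images under $\iota$ stay at
distance $1$ from $q$. Remark~\ref{r:dir} gives $\scal{\zeta}{a/2-q}\le0$ for
these vertices. It also gives $\scal{\zeta}{q}\le0$, because $|z_j|<|q|$. Hence
\[
\scal{\zeta}{a-q}\le\scal{\zeta}{q}\le0\qquad\text{for all }a\in\Pi_q .
\]
Taking $a=q$ yields $\scal{\zeta}{q}=0$. Since $\scal{q}{q'}<1$ for the other
five points $q'\in Z$, we may now take $a=q+\eta\zeta$ with a small $\eta>0$.
This gives $\eta\le0$, a contradiction.

Steps 1 and 2 together prove (i).

\medskip
\textbf{Step 3: (ii) holds for all small $\varepsilon$.}
The bounds on $|p|$ follow from $\Pi\subseteq\oB(0,2)$, from
$\iota(V_0)=V_0/2$, and from $|p_\omega|^2=2-2\rho<1.21$. The sphere of radius
$3$ has distance at least $1$ from $L_1\cup E_0\subseteq\oB(0,2)$. The points of
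$E_0+\xi$ have distance $1$ from $E$, and their norms exceed $2.2$. They too
have distance at least $1$ from $L_1\cup E_0$.

Let $p=\iota(a)\in L_1$. Since $\scal{a}{q_0}\le1$ and $|a|>\sqrt2$, the angle
between $p$ and $q_0$ exceeds $\pi/4$. Thus $p+p/|p|$ has distance at least
$\sqrt2$ from $2q_0$, and distance more than $1$ from $E_0$.

It remains to show that $\big|p+p/|p|-p'\big|\ge1$ for $p,p'\in L_1$. The
distance between two rotation orbits is attained at points with the same
$\omega$, so we may again assume that $d=3$. Then $L_1$ has ten points, and by
continuity it suffices to prove strict inequality for $\varepsilon=0$ and
$p\ne p'$. This is clear if $|p'|\le|p|$. Otherwise $p=a/2$ with $a\in V_0$, and
$p'=\iota(a')$ with $a'=(0,\pm\phi,1)$. Since
$\scal{a}{a'}\le\phi^2+1=|a'|^2$, we obtain
\[
\big|p+p/|p|-p'\big|^2=|a-p'|^2=4+|p'|^2-4\frac{\scal{a}{a'}}{|a'|^2}
\ge|p'|^2>1 .
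\]

\medskip
\textbf{Step 4: the choice of $(\theta_n)$.}
Fix $\varepsilon>0$ as in Steps 2 and 3. We check that
$\dist(\gamma(\theta),L_1)\ge1$ for all small $\theta>0$. The distances involved
do not depend on $\omega$. The points $p_\omega$ are at distance exactly $1$.
For $p=\frac12(\phi^{-1},\phi\,\omega,1)$, the function
$\theta\mapsto|\gamma(\theta)-p|^2$ has value $1$ and derivative
$\rho\,\phi^{-1}>0$ at $\theta=0$. All other points of $L_1$ have distance
greater than $1$ from $q_0$, by \eqref{e:inv}. Hence (iii) holds for any
sequence decreasing strictly to $0$ with $\theta_1$ small enough.
\end{proof}

\subsection{Construction of the set}

Choose a sequence $(q_j)_{j\ge1}$ in $Z\sm\{q_0\}$ that has every point of
$Z\sm\{q_0\}$ as a cluster point. Put
\[
y_j':=(1+2^{-j})q_j,\qquad x_j':=(2+2^{-j-1})q_j,\qquad T':=\{y'_j\mid j\ge1\}.
\]
Let $M_0=\{b_1,b_2,\dots\}$ be a dense subset of $M$, enumerated without
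repetition; note that $B(M_0)=B(M)$. The norms of the points of $T$, $T'$ and
$M_0$ lie in $\left]0,1\right[$, $\left]1,2\right[$ and $[2,3]$, respectively.
Define a positive function on $S:=T\cup T'\cup M_0$ by
\begin{equation}\label{e:v}
v(y_n):=\big(1+\tfrac1n\big)k(0,y_n),\qquad v(y'_j):=2^{-j}k(x'_j,y'_j),\qquad
v(b_j):=j,
\end{equation}
and put
\begin{equation}\label{e:u}
u(x):=\sup_{y\in S}\frac{k(x,y)}{v(y)}\qquad(x\in\RR^d).
\end{equation}
The shell $\{x\mid2<|x|<4\}$ is a connected subset of the open set
$W\cap B(S)$. Let $O$ be the topological component of $W\cap B(S)$ that contains
this shell. Define
\begin{equation}\label{e:G}
G_1:=\{(x,y)\in O\times S\mid k(x,y)=u(x)v(y)\},\qquad G:=G_1\cup\{(0,0)\}.
\end{equation}

\begin{lemma}\label{l:rigid}
The set $G_1$ is a strongly connected subset of $D$, and $\pi_X(G_1)=O$. Its
multipliers are exactly the restrictions of $(\lambda u,v/\lambda)$, where
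$\lambda>0$.
\end{lemma}
\begin{proof}
Near a point of $O\subseteq W$, all but finitely many of the terms of
\eqref{e:u} with $y\in T\cup T'$ vanish, because $T\cup T'$ accumulates only at
$Z$. The terms with $y=b_j$ tend to $0$ locally uniformly as $j\to\infty$. On
$B(S)$, the function $u$ is locally bounded away from $0$. Hence, locally on
$O$, the supremum is a positive finite maximum in which only finitely many $y$
can be maximizers.

It follows that $G_1\subseteq D$, and that the cells
$\{x\in O\mid(x,y)\in G_1\}$, $y\in S$, form a locally finite cover of $O$ by
relatively closed sets. As $O$ is connected, any two nonempty cells are joined
by a finite chain of cells in which consecutive members meet. So any two points
of $G_1$ are joined by a finite sequence in $G_1$ whose consecutive terms share
a coordinate. Such a sequence is a path.

Clearly $(\lambda u,v/\lambda)$ restricts to multipliers. Conversely, let
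$\tilde u,\tilde v$ be multipliers for $G_1$. Then
$\tilde u(x)/u(x)=v(y)/\tilde v(y)$ for $(x,y)\in G_1$. This ratio is constant
along the sequences above, hence constant on $G_1$.
\end{proof}

The last step is the usual graph argument for uniqueness of dual solutions;
compare \cite{SHM} and \cite[Theorem~1.3]{Ford}. Local finiteness of the cells
is what allows us to use it without any smoothness of $c$.

\begin{lemma}\label{l:limits}
The following hold.
\begin{enumerate}
\item Every $p\in L$ is the limit of a sequence in $O$ along which $u\to0$.
\item $T\subseteq\pi_Y(G_1)$.
\item Every $q\in Z$ is the limit of a sequence in $\pi_Y(G_1)$ along which
$v\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every point of $Z\sm\{q_0\}$ makes an angle greater than $\pi/3$ with $q_0$. The
ray through it therefore has distance at least $\sqrt3$ from $2q_0$. Hence
\begin{equation}\label{e:far}
|x-2q_0|\le0.6\quad\Rightarrow\quad
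\dist\big(x,\,T'\cup(Z\sm\{q_0\})\big)>1 .
\end{equation}

(i): If $x\notin B(T\cup T')$, then $u(x)\le\max_{y\in M}k(x,y)$. This maximum
tends to $0$ as $x\to p$, by Lemma~\ref{l:config}(ii). It thus suffices to
approach $p$ within $O\sm B(T\cup T')$.

Let $p\in L_1$. The open segment from $p$ to $p+2p/|p|$ lies in $W\cap B(M)$ and
meets the shell, so it lies in $O$. Let $x$ be a point of this segment with
$|x|\le\sqrt2$. For $y\in T$ we have $|y|<|p|$, and so $|x-y|\ge|p-y|\ge1$. For
$q\in Z$, the inequality $|x-q|>1$ gives $\scal{x}{q}<|x|^2/2\le1$. Therefore
$|x-\mu q|\ge|x-q|>1$ for all $\mu\ge1$. Thus $x\notin B(T\cup T')$.

Let $p\in L_2$, and consider $x=p+\lambda\xi$ with $0<\lambda\le\frac12$. The
set $\overline T=T\cup\{q_0\}$ lies in $E$ and has distance at least $1$ from
$p$, so $\dist(x,\overline T)>1$. Together with \eqref{e:far}, this gives
$x\in W\sm B(T\cup T')$. Also $x\in B(p+\xi)\subseteq B(M)$, and $x$ lies in the
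shell when $\lambda=\frac12$. Hence all these points belong to $O$.

\medskip
(ii): Put $\nu:=\nu(\theta_n)$ and $p:=\chi(\theta_n)=y_n+\nu\in L_2$. The
distance from $p$ to the compact set $\overline T\sm\{y_n\}$ exceeds $1$. In
view of \eqref{e:far}, some open ball $U$ about $p$ lies in $W$ and misses
$B(T'\cup(T\sm\{y_n\}))$. The convex sets $U\cap B(y_n)$ and $U\cap B(p+\xi)$
lie in $W\cap B(S)$. Both contain $p+\eta(\xi-\nu)$ for small $\eta>0$, and the
second meets $O$ by the proof of (i). Hence both lie in $O$.

For small $\eta>0$, the point $x:=p-\eta\nu$ belongs to $U\cap B(y_n)\cap E_0$.
By Lemma~\ref{l:config}(ii), $x\notin B(M)$. So $y_n$ gives the only nonzero
term of \eqref{e:u} at $x$, and $(x,y_n)\in G_1$.

\medskip
(iii): For $q=q_0$, take the sequence $(y_n)$ and use (ii) and $k(0,q_0)=0$. For
$q\ne q_0$, pass to a subsequence along which $q_j\to q$. The points $x'_j$ lie
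in the shell, and $u(x'_j)\ge2^j$ by \eqref{e:v}. Choose $z_j$ with
$(x'_j,z_j)\in G_1$. Then $v(z_j)=k(x'_j,z_j)/u(x'_j)\to0$. Outside any
neighborhood of $Z$, the function $v$ is bounded away from $0$. Hence all
cluster points of $(z_j)$ lie in $Z\cap\oB(2q)=\{q\}$, and $z_j\to q$.
\end{proof}

\begin{theorem}\label{t:space}
Let $d\ge3$ and let $c$ satisfy \eqref{e:standing}. The set $G$ in \eqref{e:G}
is bounded, weakly connected and $c$-path bounded, and its strongly connected
components are $G_1$ and $\{(0,0)\}$. In every $c$-path bounded extension of
$G$, the only point that can be reached from $(0,0)$ is $(0,0)$ itself.
Consequently, $G$ has no strongly connected $c$-cyclically monotone extension.
\end{theorem}
\begin{proof}
The set $G$ is bounded because $S$ is. Since $S\cap B(0)=T$, we have
$u(0)=\sup_n\frac{n}{n+1}=1$. Put $v(0):=k(0,0)$. As $O$ misses $B(0)$, we have
$k(x,0)=0$ for $x\in O$. Hence $u$ and $v$ restrict to multipliers for $G$, and
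$G$ is $c$-path bounded. By Lemma~\ref{l:limits}(ii), $G_1$ contains a point
$(x,y_1)$, and there is an edge from it to $(0,0)$. With Lemma~\ref{l:rigid},
this shows that $G$ is weakly connected.

Let $\widetilde G$ be a $c$-path bounded extension of $G$, with multipliers
$\tilde u,\tilde v$ (Remark~\ref{r:mult}). By Lemma~\ref{l:rigid}, we may
rescale them so that $\tilde u=u$ on $O$ and $\tilde v=v$ on $\pi_Y(G_1)$.

Let $(x,y)\in\widetilde G$. Then $k(x,z)\le\tilde u(x)v(z)$ for all
$z\in\pi_Y(G_1)$. By Lemma~\ref{l:limits}(iii) and continuity, $k(x,q)=0$ for
all $q\in Z$. In the same way, Lemma~\ref{l:limits}(i) gives $k(p,y)=0$ for all
$p\in L$. Thus
\begin{equation}\label{e:excluded}
x\notin B(Z)\qquad\text{and}\qquad y\notin B(L).
\end{equation}
Now suppose that there is an edge from $(0,0)$ to $(x,y)$, that is, $|x|<1$.
Then $x=0$ by \eqref{e:Zcover} and \eqref{e:excluded}. Hence $|y|<1$, and
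Lemma~\ref{l:config}(i) gives $y\in\{0\}\cup T$. On the other hand,
\[
\tilde u(0)\ge\sup_n\frac{k(0,y_n)}{v(y_n)}=1,\qquad\text{so}\qquad
\tilde u(0)\,\tilde v(y_n)\ge\big(1+\tfrac1n\big)k(0,y_n)>k(0,y_n).
\]
Therefore $(0,y_n)\notin\widetilde G$ for every $n$. We conclude that
$(x,y)=(0,0)$.

Taking $\widetilde G=G$ identifies the strongly connected components of $G$. The
last assertion follows from Fact~\ref{f:strong}.
\end{proof}

\begin{example}[Hellinger--Kantorovich cost]
On $\RR^d\times\RR^d$, consider the cost
\[
c(x,y)=\begin{cases}-\ln\big(\cos^2|x-y|\big),&\text{if }|x-y|<\pi/2;\\
+\infty,&\text{otherwise,}\end{cases}
\]
which underlies the Hellinger--Kantorovich distance \cite{LMS}. After a dilation
it satisfies \eqref{e:standing}. For $d=1$, the extension property follows from
Fact~\ref{f:BBG} after the reflection $y\mapsto-y$. Corollary~\ref{c:plane} and
Theorem~\ref{t:space} settle all other dimensions: every weakly connected
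$c$-path bounded set has a strongly connected $c$-path bounded extension if and
only if $d\le2$. The same is true for the logarithmic barrier
$-\ln(1-|x-y|^2)$. Both costs are convex, and real analytic on their domains, so
neither property restores the extension theorem for $d\ge3$.
\end{example}

\section{Future work}\label{s:future}

We close with two questions that our arguments leave open.

First, Lemma~\ref{l:voronoi} uses the geometry of Euclidean circles. Does
Corollary~\ref{c:plane} remain true when $D=\{(x,y)\mid x-y\in K\}$ for an
arbitrary bounded open convex set $K\subseteq\RR^2$?

Second, the Hellinger--Kantorovich cost is defined on every metric space. Both
Lemma~\ref{l:voronoi} and Proposition~\ref{p:rung} rely on Euclidean angle
identities. On which complete Riemannian surfaces does the extension theorem
hold?

\end{document}
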